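\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\textbf{Maximum Cuts and Bisections on Networks:\\[.5ex]
Strongly NP-Hard or Quasi-Polynomial\\[.5ex] in the Total Length}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Optimal metric cuts and bisections can be found in polynomial time on the
real line and in trees. We classify the maximization problems on
one-dimensional networks, where $n$ points may lie anywhere along the edges
of a multigraph from a fixed minor-closed class. If the class contains
arbitrarily many parallel edges, then MAX-CUT and MAX-BISECTION are strongly
NP-hard. Otherwise, for integer lengths and positions, they are exactly
solvable in time quasi-polynomial in $n$ and the total length. In particular,
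both problems are NP-hard in shortest-path metrics of treewidth two, which
answers a question of Karpinski, Lingas and Sledneu. We also prove that
MIN-BISECTION is strongly NP-hard in such metrics, although a polynomial time
algorithm had been claimed for every fixed treewidth.
\end{abstract}

\section{Introduction}

Metric MAX-CUT and the metric bisection problems admit polynomial time
approximation schemes~\cite{FK98,FKK04}. Much less is known about exact
solutions. Euclidean MAX-CUT is NP-hard when the dimension is part of the
input~\cite{AKP14}. Karpinski, Lingas and Sledneu gave exact polynomial time
algorithms for the real line~\cite{KLS12a}, and then for tree
metrics~\cite{KLS12b}. The next natural case is that of shortest-path metrics
of bounded treewidth, since the ordinary graph versions of these problems are
easy on such graphs~\cite{JKLS05,HKS20}. In~\cite{KLS12b} the maximization
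problems for these metrics are posed as open, and Theorem~2 of that paper
asserts a polynomial time algorithm for MIN-BISECTION.

We show that MAX-CUT, MAX-BISECTION and MIN-BISECTION are all strongly NP-hard
at treewidth two. This settles the open problem, and shows that the assertion
about MIN-BISECTION is false unless $\mathrm{P}=\mathrm{NP}$.

Our main result identifies the parameter that takes the place of treewidth
for the maximization problems, when points may lie along the edges. It is the
size of the largest \emph{bond}, that is, of the largest edge cut with two
connected sides. In every minor-closed class of multigraphs with unbounded
bonds, the problems are strongly NP-hard. If the bonds are bounded, and
lengths and positions are integers, we solve the problems exactly in time
quasi-polynomial in the number of points and the total length. So they are
not strongly NP-hard in this case, unless all of NP is solvable in
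quasi-polynomial time. For arbitrary rational lengths we obtain a
$(1-\delta)$-approximation in time quasi-polynomial in the input size and
$1/\delta$.

Bounded bonds cover trees, cacti, every fixed network, and rings of
arbitrarily many copies of a fixed network. The dynamic programming
of~\cite{KLS12a,KLS12b} uses the fact that the two sides of a cut vertex
interact through a single count. Across a separator with two vertices they
interact through a whole distribution function. Our algorithm rests on an
exchange argument, which shows that the distribution functions of nearly
optimal solutions can be approximated by a short list.

\section{Preliminaries and General Setting}

A \emph{network} is a connected multigraph $G$ whose edges are segments of
positive length. Let $d$ be its shortest-path metric, and let $P$ be a
multiset of $n$ points on its edges. Unless stated otherwise, the lengths of
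the edges and the positions of the points on them are integers. We write $N$
for $n$ plus the total length.

The \emph{value} of a partition of $P$ into $P_1$ and $P_2$ is
$\sum_{u\in P_1,\,v\in P_2}d(u,v)$. MAX-CUT asks for a partition of maximum
value. The $(k,n-k)$ MAX-PARTITION problem adds the condition $|P_1|=k$, and
MAX-BISECTION is the case $k=n/2$. MIN-BISECTION asks for the minimum value
with $|P_1|=n/2$. Strong NP-hardness means NP-hardness on instances in which
$N$ is bounded by a polynomial in the input size.

If $V(G)=S\cup\bar S$ is a partition into two nonempty sets that induce
connected subgraphs, then the edges between $S$ and $\bar S$ form a
\emph{bond}. Let $\beta(G)$ be the largest size of a bond. Let $\Theta_r$
consist of two vertices joined by $r$ parallel edges. By contracting the two
sides of a bond, we see that $\beta(G)\ge r$ gives a $\Theta_r$ minor.
A \emph{block} is a maximal $2$-connected subgraph or a bridge.

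For the algorithm, we multiply all lengths by three and subdivide the edges
into unit edges. The graph becomes simple and unweighted, and all points
become vertices. For $r\ge2$, the condition $\beta(G)\le r$ is preserved.
In Sections~2--4, $G$ and $N$ refer to the subdivided instance.

We shall solve a more general problem. Every vertex $v$ has an integer
capacity $n_v\ge 0$, where $\sum_v n_v\le n$. For vectors $x,y$ indexed by
vertices, put $d(x,y)=\sum_{u,v}d(u,v)x_uy_v$. A \emph{subproblem} on a
vertex set $U$ is given by an integer $k$ and by integer tables
$\varphi_v$, $v\in U$. An integer vector $x$ on $U$ is \emph{feasible} if
$0\le x_v\le n_v$ and $\sum_v x_v=k$. The task is to maximize
\[
 f(x)=\sum_{v\in U}\varphi_v(x_v)-d(x,x)
\]
over the feasible vectors. Subproblems without a feasible vector are
discarded. We get $(k,n-k)$ MAX-PARTITION by letting $U=V(G)$, letting $n_v$
be the multiplicity of $v$ in $P$, and putting
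$\varphi_v(i)=i\sum_w n_w d(v,w)$. Then $x_v$ counts the copies of $v$ in
$P_1$. All tables below have polynomially bounded entries.

Cut vertices are removed by the point-moving step of~\cite{KLS12a,KLS12b}.

\begin{lemma}\label{lem:blocks}
A subproblem on $V(G)$ reduces in polynomial time to polynomially many
subproblems, each on the vertex set of one block of $G$.
\end{lemma}

\begin{proof}
Let $B$ be a leaf block with cut vertex $c$, and let $U=V(B)\setminus\{c\}$.
If $x$ has sum $j$ on $U$, then the pairs with exactly one vertex in $U$
contribute
\[
 2(k-j)\sum_{u\in U}x_u d(u,c)+2j\sum_{w\notin U}x_w d(c,w)
\]
to $d(x,x)$. For every $j$, let $\psi(j)$ be the optimum on $U$ with sum $j$
and tables $\varphi_u(i)-2i(k-j)d(u,c)$. This is a subproblem on $B$ in which
$c$ has capacity zero. The second term above is what $j$ further units at $c$
would contribute. So we may delete $U$, add its capacities to that of $c$,
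and give $c$ the table $i\mapsto\max_j(\varphi_c(i-j)+\psi(j))$. We repeat
this until one block remains, and recover an optimal vector by backtracking.
\end{proof}

A shortest path between two vertices of a block stays in that block, and a
block with one edge is trivial. In Sections~3 and~4 we may therefore assume
that $G$ is $2$-connected.

\section{The Decomposition}

For a subgraph $H$, let $\partial H$ be the set of its vertices that are
incident with an edge outside $H$. If $H\ne G$ has an edge, then
$|\partial H|\ge2$. A \emph{piece} is a connected subgraph with
$|\partial H|=2$. For a piece with $\partial H=\{a,b\}$, put $\ell=d(a,b)$,
and define numbers $h_v$ and $\theta_v$ for $v\in V(H)$ by
\[
 d(v,a)=h_v+\theta_v,\qquad d(v,b)=h_v+\ell-\theta_v .
\]
Then $\theta_v$ is a multiple of $1/2$ in $[0,\ell]$. For every vertex $w$
outside $V(H)\setminus\partial H$, we have
\begin{equation}\label{eq:exit}
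 d(v,w)=h_v+\min\{\theta_v+d(a,w),\ \ell-\theta_v+d(b,w)\}.
\end{equation}

Call a vector \emph{balanced} if its entries sum to zero. For a balanced
vector $e$ supported on $V(H)$, let $F_e(t)=\sum_{\theta_v\le t}e_v$. We put
\begin{equation}\label{eq:inner}
 \langle e,e'\rangle_H=\int_0^\ell F_e(t)F_{e'}(t)\,dt
 =-\frac12\sum_{u,v}e_ue'_v\,|\theta_u-\theta_v| ,
 \qquad \|e\|_H^2=\langle e,e\rangle_H .
\end{equation}
The second equality follows by expanding
$|\theta_u-\theta_v|=\int(\mathbf 1_{\theta_u\le t}-\mathbf 1_{\theta_v\le t})^2dt$.
The seminorm $\|\cdot\|_H$ does not depend on the order of $a$ and $b$. If
$e$ is an integer vector, then $\|e\|_H^2$ is a multiple of $1/2$.

\begin{lemma}\label{lem:norm}
Let $H$ and $H'$ be pieces, and let $e$ be balanced on $V(H)$.
\begin{enumerate}
\item[(a)] If $H\subseteq H'$, then $\|e\|_{H'}\le\|e\|_H$.
\item[(b)] If $H$ and $H'$ are edge-disjoint and $e'$ is balanced on $V(H')$,
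then $|d(e,e')|\le 4\|e\|_H\|e'\|_{H'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Primes mark the quantities that belong to $H'$.

(a) By~\eqref{eq:exit}, the distance from $v\in V(H)$ to either vertex of
$\partial H'$ has the form $h_v+\mathrm{const}-|\theta_v-p|$ for some $p$.
Hence $\theta'_v=\gamma(\theta_v)$ for a function of the form
$\gamma(t)=\mathrm{const}+(|t-p|-|t-q|)/2$. This function is monotone and
$1$-Lipschitz. So
$\|e\|_{H'}^2=\int F_e(t)^2\,|d\gamma(t)|\le\|e\|_H^2$.

(b) Applying~\eqref{eq:exit} to both pieces gives
$d(u,v)=h_u+h'_v+D(\theta_u,\theta'_v)$ for $u\in V(H)$ and $v\in V(H')$.
Here $D(s,t)$ is the minimum of four functions $\pm s\pm t+\mathrm{const}$
with integer constants. The terms $h_u$ and $h'_v$ cancel in $d(e,e')$.
Summation by parts over the grid of step $1/2$ gives
\[
 d(e,e')=\sum_{s,t}F_e(s)F_{e'}(t)\Delta(s,t),
\]
where $\Delta(s,t)$ is the mixed difference of $D$ on the cell
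$[s,s+\frac12]\times[t,t+\frac12]$. Since $D$ is $1$-Lipschitz in $s$, we
have $|\Delta|\le1$.

Two of the four functions are equal either on a grid line or on one of two
diagonal lines through grid points. So $\Delta=0$, except on the cells
crossed by these diagonals. Each diagonal crosses at most one cell in each
row and in each column. Moreover $\sum_sF_e(s)^2=2\|e\|_H^2$, and likewise
for $e'$. The Cauchy--Schwarz inequality bounds the contribution of each
diagonal by $2\|e\|_H\|e'\|_{H'}$.
\end{proof}

A \emph{chain} is a piece $H$ that is an edge-disjoint union of pieces
$H_1,\dots,H_l$, where $\partial H_i=\{a_{i-1},a_i\}$ and
$\partial H=\{a_0,a_l\}$. It is \emph{geodesic} if
$d(a_0,a_l)=\sum_i d(a_{i-1},a_i)$. In that case $a_0,\dots,a_l$ lie
isometrically on a line. By~\eqref{eq:exit}, the coordinates of a vertex of
$H_i$ in $H$ are then its coordinates in $H_i$, with $\theta$ shifted by
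$d(a_0,a_{i-1})$. It also follows that
\begin{equation}\label{eq:line}
 d(u,v)=h_u+h_v+\theta_v-\theta_u
 \qquad\text{for } u\in V(H_i),\ v\in V(H_j),\ i<j .
\end{equation}

The next lemma is the graph case of a lemma of Seymour on matroids
(see~\cite{DOO95}). We include a proof.

\begin{lemma}\label{lem:bond}
If $S$ is a side of a largest bond of a $2$-connected graph $B$, then
$\beta(B[S])<\beta(B)$.
\end{lemma}

\begin{proof}
Take a bond of $B[S]$ with sides $S_1,S_2$ and with $b$ edges. If both $S_1$
and $S_2$ have neighbours in $\bar S$, then $S_1$ is a side of a bond of $B$
with more than $b$ edges, and we are done.

Suppose that $S_2$ has no neighbour in $\bar S$. By Menger's theorem,
$B[S_1]$ contains two disjoint paths, each joining a neighbour of $S_2$ to a
neighbour of $\bar S$. Extend them to a partition of $S_1$ into connected
sets $T$ and $T'$. Both $S_2\cup T$ and $S_2\cup T'$ are sides of bonds of
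$B$. The sizes of these bonds add up to $b+\beta(B)$ plus twice the number of
edges between $T$ and $T'$. That number is positive, so
$b+\beta(B)<2\beta(B)$.
\end{proof}

An \emph{$m$-decomposition} of a subgraph is a rooted tree of subgraphs with
that subgraph at the root. All other nodes are pieces, and the leaves are
single edges. Every inner node is the edge-disjoint union of its children.
It is either a \emph{split node}, which has at most $m$ children, or a
\emph{chain node}, whose children form a geodesic chain.

\begin{lemma}\label{lem:dec}
For every $r$ there is an $m$ such that every $2$-connected graph $G$ with
$\beta(G)\le r$ has an $m$-decomposition of height at most $2r-1$ whose root
is a split node. It can be found in polynomial time for fixed $r$.
\end{lemma}

\begin{proof}
We prove the following by induction on $j$. Every connected subgraph
$H\ne G$ with $\beta(H)\le j$ and $|\partial H|\le t$ is an edge-disjoint
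union of at most $m(j,t)$ pieces. Each of these has a decomposition of height
at most $2j$, with a bound on the size of the split nodes that depends only
on $j$. For $j=0$ there are no edges, and $m(0,t)=0$.

Let $j\ge1$, and let $B$ be a block of $H$ with $|\partial B|\le t'$. Delete
a largest bond of $B$. By Lemma~\ref{lem:bond}, the induction hypothesis
applies to both sides, and each side has at most $t'+j$ boundary vertices.
(A bridge leaves no edges.) Adding the edges of the bond, we get a partition
of $B$ into at most $j+2m(j-1,t'+j)$ pieces of height at most $2j-2$. In
particular, a block with $|\partial B|=2$ is a piece of height at most
$2j-1$.

Form the tree whose nodes are the blocks of $H$, the cut vertices of $H$ and
the vertices of $\partial H$, with adjacency given by containment. The
neighbours of a block $B$ are the vertices of $\partial B$. So all leaves lie
in $\partial H$, and all degrees are at most $t$. Call a node \emph{special}
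if it lies in $\partial H$ or has degree at least three. There are at most
$2t$ special nodes, and they cut the tree into at most $2t$ paths. We
partition each special block as above, with $t'=t$.

The non-special blocks along one path form a chain $B_1,\dots,B_l$ with
junctions $a_0,\dots,a_l$. Let $\lambda_i$ be the distance between $a_{i-1}$
and $a_i$ within $B_i$. Choose $i$ so that both $\sum_{i'<i}\lambda_{i'}$ and
$\sum_{i'>i}\lambda_{i'}$ are at most half of $\sum_{i'}\lambda_{i'}$. A path
from $a_0$ to $a_{i-1}$ runs either through $B_1,\dots,B_{i-1}$ or through
all of $B_i,\dots,B_l$. The second route is no shorter, so
$B_1,\dots,B_{i-1}$ is a geodesic chain. The same holds for
$B_{i+1},\dots,B_l$. Together with $B_i$, these give at most three pieces of
height at most $2j$. Thus we may take
$m(j,t)=6t+2t\,(j+2m(j-1,t+j))$, which completes the induction.

Finally, delete a largest bond of $G$ and apply the claim to both sides with
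$j=r-1$. Largest bonds can be found by trying all sets of at most $r$ edges.
\end{proof}

\section{The Algorithm}

Informally, the algorithm works as follows. By Lemma~\ref{lem:norm}, the rest
of the graph sees a solution on a piece only through its distribution
function. For every piece we compute a short list that approximates these
functions, and the approximation is better for solutions that are closer to
optimal. At a split node we guess the distribution functions of the children
with increasing precision. Each guess turns the interaction between the
children into linear terms, as in the approximation schemes
of~\cite{AKK99,FK98}. The lists of the children then halve the error of the
guess, so that after $O(\log N)$ rounds it is exact for an optimal solution.

A chain node may have too many children for this. However, suppose that many
parts of the chain had good alternative solutions. We could then recombine
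these alternatives so as to move many points of the first set along the
chain, and this would gain more than it loses. So a good solution is well
approximated by few standard solutions placed side by side.

Fix a decomposition from Lemma~\ref{lem:dec}, and assign every vertex to one
incident edge. A \emph{subproblem at a node $H$} is a subproblem on the set
$U(H)$ of vertices assigned to the edges of $H$. The sets $U(H_i)$ of the
children partition $U(H)$. At the root we put $\|\cdot\|_G=0$. Define
constants
\[
 c_i=2^{\,i-2r}\le1,\qquad \varepsilon_0=1,\qquad
 \varepsilon_{i+1}=\frac{c_i\varepsilon_i}{32m^2}.
\]
For a subproblem at a node $H$ of depth $i$, the \emph{instability} of a
feasible vector $x$ is
\[
 \eta(x)=\max_{z\ \mathrm{feasible}}
 \bigl(f(z)-f(x)-c_i\|z-x\|_H^2\bigr).
\]
It is nonnegative, and it is zero if $x$ is optimal. A \emph{cover} is a list
of feasible vectors which contains, for every feasible $x$, a vector $y$ with
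\[
 \|x-y\|_H^2\le\varepsilon_i\,\eta(x).
\]
To \emph{process} a subproblem means to compute an optimal vector and a
cover. At a leaf, we list all feasible vectors.

In the rest of this section $H$ is an inner node of depth $i$ with children
$H_1,\dots,H_l$. We write $c=c_i$, $\varepsilon=\varepsilon_i$ and
$\varepsilon'=\varepsilon_{i+1}$. We write $x_j$ for the restriction of $x$
to $U(H_j)$, and we put $L=\lceil\log_2N\rceil+2$. Constants in the
$O$-notation may depend on $r$.

\begin{lemma}\label{lem:split}
Let $H$ be a split node. If every subproblem at a child can be processed in
time $2^A$, where $A\ge L$, then every subproblem at $H$ can be processed in
time $2^{O(AL)}$.
\end{lemma}

\begin{proof}
For a feasible vector $y$, let $f_j^y$ be the objective of the subproblem at
$H_j$ obtained by fixing $y$ outside $U(H_j)$. Its feasible vectors have the
same sum as $y_j$, and its tables are
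\[
 \varphi_v(s)-2s\sum_{w\in U(H)\setminus U(H_j)}d(v,w)y_w .
\]
Start with a list that holds one feasible vector for every possible choice of
the sums on $U(H_1),\dots,U(H_l)$. In one round, replace every $y$ in the
list by all vectors $y'$ such that, for every $j$, the part $y'_j$ belongs to
the computed cover for $f_j^y$. Perform $\lceil\log_2(4N^3)\rceil$ rounds.
Since $l\le m$, this takes time $2^{O(AL)}$.

Fix a feasible $x$, and let $\eta=\eta(x)$. For a vector $y$ with the same
sums as $x$ on the children, put $\rho(y)=\sum_j\|x_j-y_j\|_{H_j}^2$. The
initial list contains such a vector, and it has $\rho(y)\le N^3$. Suppose
that $x_j+e$ is feasible for $f_j^y$. By Lemma~\ref{lem:norm},
\begin{align*}
 f_j^y(x_j+e)-f_j^y(x_j)
 &=f(x+e)-f(x)+2\sum_{j'\ne j}d(e,x_{j'}-y_{j'})\\
 &\le\eta+c\|e\|_{H_j}^2+8\|e\|_{H_j}\sqrt{m\rho(y)}\\
 &\le\eta+2c\|e\|_{H_j}^2+16m\rho(y)/c .
\end{align*}
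As $2c=c_{i+1}$, the instability of $x_j$ for $f_j^y$ is at most
$\eta+16m\rho(y)/c$. Hence some $y'$ produced from $y$ satisfies
\[
 \rho(y')\le m\varepsilon'\bigl(\eta+16m\rho(y)/c\bigr)
 \le m\varepsilon'\eta+\rho(y)/2 .
\]
So the final list contains a vector $y$ with
$\rho(y)\le2m\varepsilon'\eta+1/4$. Since $\rho(y)$ is a multiple of $1/2$,
we get $\rho(y)\le4m\varepsilon'\eta$. By Lemma~\ref{lem:norm}(a) and the
triangle inequality, $\|x-y\|_H^2\le m\rho(y)\le\varepsilon\eta$. Thus the
final list is a cover.

To find an optimum, take each $y$ in the final list. For $j=1,\dots,l$ in
turn, replace $y_j$ by an optimal vector $y_j^*$ for $f_j^y$, where $y$
denotes the current vector. Return the best result.

To see that this is correct, let $x$ be optimal. Then $\eta=0$, so some $y$
in the list has $\rho(y)=0$. For this $y$, Lemma~\ref{lem:norm}(b) shows that
replacing $y_{j+1},\dots,y_l$ by $x_{j+1},\dots,x_l$ changes $f_j^y$ only by
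a constant on its feasible vectors. By induction on $j$, the vector
$(y_1^*,\dots,y_j^*,x_{j+1},\dots,x_l)$ is therefore optimal for every $j$.
\end{proof}

Now let $H$ be a chain node. For an interval $I\subseteq\{1,\dots,l\}$, let
$U_I=\bigcup_{j\in I}U(H_j)$. The pieces indexed by $I$ correspond to a
segment of the $\theta$-axis, whose length $\ell_I$ is a positive integer.
Segments of disjoint intervals have disjoint interiors.

Suppose that a feasible vector has sum $p$ before $I$ and sum $q$ on $U_I$.
By~\eqref{eq:line}, as a function of its part on $U_I$, the objective $f$
agrees up to a constant with that of the subproblem on $U_I$ with sum $q$ and
tables
\[
 \varphi_v(s)-2s\bigl(p\,(h_v+\theta_v)+(k-p-q)(h_v-\theta_v)\bigr).
\]
We denote this subproblem by $S_I(p,q)$, and we fix an optimal vector
$X_I(p,q)$ for it. If $e$ and $e'$ are balanced on disjoint intervals,
then~\eqref{eq:line} gives $d(e,e')=0$. So for feasible changes $e_I$ that
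are balanced on pairwise disjoint intervals $I$, we have
\begin{equation}\label{eq:add}
 f\Bigl(x+\sum_Ie_I\Bigr)-f(x)=\sum_I\bigl(f(x+e_I)-f(x)\bigr),
 \qquad
 \Bigl\|\sum_Ie_I\Bigr\|_H^2=\sum_I\|e_I\|_H^2 .
\end{equation}

The following exchange lemma is the main step. Put
$K=\lceil16L^2/\sqrt\varepsilon\,\rceil$.

\begin{lemma}\label{lem:exchange}
Let $x$ be feasible, and let $\mathcal I$ be a family of disjoint intervals.
For $I\in\mathcal I$, let $e_I$ be $X_I(p,q)$ minus the restriction of $x$ to
$U_I$, where $p$ and $q$ are the sums of $x$ before $I$ and on $U_I$. After
the removal of at most $L^3K$ exceptional intervals from $\mathcal I$, we
have
\[
 \sum_I\|e_I\|_H^2\le\frac{\varepsilon\,\eta(x)}{2L}.
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta(x)$ and $\|\cdot\|=\|\cdot\|_H$. Split
$e_I=e_I^+-e_I^-$ into nonnegative vectors with disjoint supports. These have
the same sum $\mu_I$, and $\sum_I\mu_I\le k\le N$. Also
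$\|e_I\|^2\le\mu_I^2\ell_I$. We ignore the intervals with $\mu_I=0$.

\medskip\noindent\emph{The exchange.}
Let $\mathcal A\subseteq\mathcal I$ carry signs $\sigma_I=\pm1$ with
$\sum_{I\in\mathcal A}\sigma_I\mu_I=0$. Put
\[
 g=\sum_{\sigma_I=1}e_I^+-\sum_{\sigma_I=-1}e_I^-,\qquad
 g'=\sum_{\sigma_I=-1}e_I^+-\sum_{\sigma_I=1}e_I^-,\qquad
 \Lambda_{\mathcal A}=\sum_{I\in\mathcal A}\mu_I^2\ell_I .
\]
The vectors $g$ and $g'$ are balanced, their supports are disjoint, and
$g+g'=\sum_{I\in\mathcal A}e_I$. Both $x+g$ and $x+g'$ are feasible.
By~\eqref{eq:add} and the optimality of $X_I(p,q)$, we have
$f(x+g+g')\ge f(x)$. Since the supports are disjoint, the tables cancel in
the identity
\[
 f(x+g)+f(x+g')=f(x)+f(x+g+g')+2d(g,g').
\]
The definition of $\eta$ and the bound $c\le1$ now give
\begin{equation}\label{eq:upper}
 2d(g,g')\le2\eta+\|g\|^2+\|g'\|^2 .
\end{equation}

Let $\tilde d(u,v)=h_u+h_v+|\theta_u-\theta_v|$. By~\eqref{eq:line}, $d$ and
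$\tilde d$ agree on pairs from different intervals. Let $u,v\in U_I$.
Averaging the routes through the two end junctions of $I$ gives
$d(u,v)\le h_u+h_v+\ell_I\le\tilde d(u,v)+\ell_I$. Moreover $g_ug'_v\le0$,
and these products sum to $-\mu_I^2$ over $u,v\in U_I$.
Using~\eqref{eq:inner} and $\|g+g'\|^2\le\Lambda_{\mathcal A}$, we obtain
\[
 d(g,g')\ge\tilde d(g,g')-\Lambda_{\mathcal A}
 =-2\langle g,g'\rangle_H-\Lambda_{\mathcal A}
 \ge\|g\|^2+\|g'\|^2-2\Lambda_{\mathcal A}.
\]
Together with~\eqref{eq:upper}, this gives
\begin{equation}\label{eq:g}
 \|g\|^2\le2\eta+4\Lambda_{\mathcal A}.
\end{equation}

\medskip\noindent\emph{The choice of signs.}
Divide the intervals into at most $L^2$ classes, according to the powers of
two $M$ and $\lambda$ with $M\le\mu_I<2M$ and $\lambda\le\ell_I<2\lambda$.
Consider one class, in its order along the chain. Cut it into $w$ consecutive
\emph{windows} of $LK$ intervals each, and declare the fewer than $LK$
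remaining intervals exceptional. Let $\Lambda$ be the sum of $\mu_I^2\ell_I$
over all intervals in the windows. Then $\Lambda\le8wLKM^2\lambda$.

Cut each window into $L$ consecutive \emph{groups} of $K$ intervals. The mass
of a group is the sum of its numbers $\mu_I$. The $2^L>N+1$ sets of groups in
a window have total masses in $\{0,\dots,N\}$, so two of them have the same
total mass. After removing their common groups, we have two disjoint nonempty
sets of groups with equal total mass. Give the sign $1$ to the intervals of
the first set and the sign $-1$ to those of the second. Doing this in every
window defines $\mathcal A$ and $\sigma$, with
$\Lambda_{\mathcal A}\le\Lambda$.

The vector $g$ sums to zero on every window. Consider the first signed group
of a window. All nonzero entries of $g$ in this group have the same sign. So
$|F_g|\ge(j-1)M$ in the interior of the segment of its $j$-th interval. As
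$K\ge6$, it follows that
\[
 \|g\|^2\ge wM^2\lambda\sum_{j=0}^{K-1}j^2
 \ge\frac{wM^2\lambda K^3}{4}\ge\frac{K^2}{32L}\,\Lambda .
\]
Since $K^2\ge256L$, inequality~\eqref{eq:g} yields
\[
 \Lambda\le\frac{128L\,\eta}{K^2}\le\frac{\varepsilon\eta}{2L^3}.
\]
Summing over the classes proves the lemma.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $H$ be a chain node. If every subproblem at a child can be processed in
time $2^A$, where $A\ge L$, then every subproblem at $H$ can be processed in
time $2^{O(AL^6)}$.
\end{lemma}

\begin{proof}
Halve $\{1,\dots,l\}$ recursively, and call the resulting intervals
\emph{dyadic}. They form a binary tree with at most $L$ levels. For a
singleton $I=\{j\}$, the subproblem $S_I(p,q)$ is a subproblem at $H_j$, and
we process it for all $p$ and $q$. For an interval $I$ with halves $I'$ and
$I''$, we take for $X_I(p,q)$ the best of the vectors
\[
 X_{I'}(p,q')+X_{I''}(p+q',q-q'),\qquad 0\le q'\le q .
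\]
This is optimal, because the two halves are independent once $q'$ is fixed.
In particular, we obtain an optimal vector at $H$.

The cover consists of all vectors built as follows. Partition
$\{1,\dots,l\}$ into at most $L^4K+1$ dyadic intervals, and prescribe the sum
on each of them, with total $k$. On each interval $I$, use $X_I(p,q)$ for the
resulting $p$ and $q$. If $I$ is a singleton, any member of the cover for
$S_I(p,q)$ may be used instead. Since $K=O(L^2)$, there are $2^{O(AL^6)}$
such vectors.

Fix a feasible $x$, and apply Lemma~\ref{lem:exchange} to each level of
dyadic intervals. Starting from the top, halve an interval whenever it is
exceptional and is not a singleton. We end with a partition into at most
$L^4K+1$ intervals. Prescribe the sums of $x$ on them.

On the non-exceptional intervals, use $X_I(p,q)$. Their total squared error
is at most $\varepsilon\eta(x)/2$. For an exceptional singleton $\{j\}$, let
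$\eta_j$ be the instability of $x_j$ in $S_{\{j\}}(p,q)$, and use a member of
the cover with squared error at most $\varepsilon'\eta_j$. If we apply
simultaneously the changes that attain the numbers $\eta_j$,
then~\eqref{eq:add} and $c_{i+1}\ge c$ give $\sum_j\eta_j\le\eta(x)$. The
squared errors add by~\eqref{eq:add}, and
$\varepsilon'\le\varepsilon/2$. So the total is at most
$\varepsilon\eta(x)$.
\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $r\ge2$, the MAX-CUT, MAX-BISECTION and $(k,n-k)$
MAX-PARTITION problems on networks with $\beta(G)\le r$, with integer lengths
and positions, are exactly solvable in time $2^{O(\log^{12r}N)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:blocks}, it suffices to solve subproblems on blocks. Take
the decomposition of Lemma~\ref{lem:dec}. Subproblems at its leaves are
processed in time $2^{O(L)}$. By Lemmas~\ref{lem:split} and~\ref{lem:chain},
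each of the at most $2r-1$ further levels multiplies the exponent by
$O(L^6)$. For MAX-CUT, we try all values of $k$.
\end{proof}

\begin{corollary}\label{cor:apx}
Fix $r\ge2$. On networks with $\beta(G)\le r$ and arbitrary rational lengths
and positions, these problems can be approximated within a factor $1-\delta$,
for any $0<\delta<1$, in time $2^{O(\log^{12r}(B/\delta))}$. Here $B$ is the
input size, with the points listed individually.
\end{corollary}

\begin{proof}
Make all points vertices, and let $D$ be the diameter of $P$. Apart from
trivial cases, $D>0$ and the optimum is at least $D$. Cap all edge lengths at
$D$, which changes no distance within $P$. Then round them up to multiples of
$\delta D/(n^2|V(G)|)$. The value of every partition grows by at most
$\delta D$. After scaling, $N$ is polynomial in $B/\delta$, and we apply
Theorem~\ref{thm:alg}.
\end{proof}

\section{The Hardness Results}

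We encode a partition by signs $s_u=\pm1$ for $u\in P$, and we put
$\Phi(s)=\sum_{u,v\in P}s_us_vd(u,v)$. The value of the partition is
$\frac14\bigl(\sum_{u,v\in P}d(u,v)-\Phi(s)\bigr)$. So MAX-CUT minimizes
$\Phi$, and MIN-BISECTION maximizes $\Phi$ subject to $\sum_u s_u=0$.

Both constructions have two poles $a$ and $b$, joined by paths of length
$2h$. The point at distance $h+t$ from $a$ on such a path has \emph{offset}
$t$. Points on different paths, with offsets $t$ and $t'$, are at distance
$2h-|t+t'|$.

\begin{theorem}\label{thm:max}
MAX-CUT and MAX-BISECTION are strongly NP-hard on networks whose underlying
multigraph is $\Theta_r$, where $r$ is part of the input. In particular, they
are NP-hard for sets of vertices in unweighted graphs of treewidth two.
\end{theorem}

\begin{proof}
It is NP-complete to decide whether a family of sets of size two or three has
a two-colouring with no monochromatic set~\cite[Problem SP4]{GJ79}. Add a new
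private element to every set of size three. We obtain sets
$C_1,\dots,C_q\subseteq\{1,\dots,r\}$ of size two or four. The question
becomes whether there are signs $\sigma_i=\pm1$ such that
$c_t=\sum_{i\in C_t}\sigma_i$ is zero for every $t$.

Take one path between the poles for every element $i$. Whenever $i\in C_t$,
put two points on path $i$, at offsets $t$ and $-t$. Let $n$ be the number of
points, let $n_i$ be the number on path $i$, and let $h=3qn^2$. Write $t_u$
for the offset of $u$, and write $u\sim v$ if $u$ and $v$ lie on the same
path. In that case $d(u,v)=|t_u-t_v|$. If $S_i$ is the sum of the signs on
path $i$, then
\[
 \Phi(s)=2h\Bigl(\sum_iS_i\Bigr)^2-2h\sum_iS_i^2
 -\sum_{u,v}s_us_v|t_u+t_v|
 +\sum_{u\sim v}2s_us_v\max\{|t_u|,|t_v|\}.
\]
Each ordered pair contributes at most $2q$ in absolute value to the last two
sums together. Define the threshold
\[
 \Phi_0=-2h\sum_in_i^2+\sum_{u\sim v}2\max\{|t_u|,|t_v|\}.
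\]
If some path carries both signs, then
$\Phi(s)\ge-2h\sum_in_i^2+2h-2qn^2>\Phi_0$.

Suppose instead that all points of path $i$ have the sign $\sigma_i$, for
every $i$. Put $R_\tau=c_1+\dots+c_\tau$. Then $\sum_iS_i=2R_q$, and
\[
 \sum_{u,v}s_us_v|t_u+t_v|
 =4\sum_{t,t'=1}^qc_tc_{t'}\max\{t,t'\}
 =4qR_q^2-4\sum_{\tau<q}R_\tau^2 .
\]
Therefore
\[
 \Phi(s)-\Phi_0=(8h-4q)R_q^2+4\sum_{\tau<q}R_\tau^2 .
\]
Hence $\Phi(s)\le\Phi_0$ is attainable exactly when all $c_t$ can be made
zero, and every partition that attains it is a bisection. All lengths are
polynomially bounded. Subdividing into unit edges gives the last statement.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $\mathcal C$ be a minor-closed class of multigraphs. Consider MAX-CUT and
MAX-BISECTION for points placed along the edges of networks over
$\mathcal C$, with integer lengths and positions. If $\mathcal C$ contains
every $\Theta_r$, then both problems are strongly NP-hard. Otherwise both are
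exactly solvable in time $2^{(\log N)^{O(1)}}$.
\end{theorem}

\begin{proof}
The first case is Theorem~\ref{thm:max}. If $\Theta_r\notin\mathcal C$, then
every connected member of $\mathcal C$ has $\beta(G)<r$, and
Theorem~\ref{thm:alg} applies.
\end{proof}

For MIN-BISECTION, nearby points prefer opposite signs. We use a long cycle
to tie the signs of four points together.

\begin{theorem}\label{thm:min}
MIN-BISECTION is strongly NP-hard for sets of vertices in series-parallel
graphs. In particular, it is NP-hard for sets of vertices in unweighted
graphs of treewidth two.
\end{theorem}

\begin{proof}
We reduce from the maximum cut problem in an unweighted graph
$\Gamma$~\cite{GJ79} with vertices $1,\dots,p$ and with $q$ edges. Put
$n=2p+4q$, $Z=2p+1$, $g=Zn^2$ and $h=5gn^2$. The poles are joined by the
following \emph{branches}.

The branch of a vertex $i$ is a path of length $2h$, with two points at
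offsets $-2i$ and $-2i-1$.

The branch of an edge $\{i,j\}$, where $i<j$, is a path of length $2h$ with
an ear attached. The ear starts at offset $2i$, passes through points
$u_1,u_2,u_3$ in this order, and ends at offset $2j+1$. Its four segments
have lengths $g$, $g+1$, $g+2(j-i)$ and $g$. A fourth point $u_4$ lies on the
path, at offset $2j$.

The resulting graph is series-parallel. For every point $u$, define $w_u$ and
$t_u$ by $d(u,a)=w_u+t_u$ and $d(u,b)=w_u-t_u$. On the paths, $w_u=h$ and
$t_u$ is the offset. For $u_1,u_2,u_3,u_4$, the pairs $(w_u,t_u)$ are
\[
 (h+g,\,2i),\qquad(h+2g,\,2i+1),\qquad(h+g,\,2j+1),\qquad(h,\,2j).
\]
Points in different branches are at distance $w_u+w_v-|t_u+t_v|$. Within an
edge branch, cyclically consecutive points among $u_1,u_2,u_3,u_4$ are at a
distance in $[g,g+Z]$, and opposite points are at a distance in
$[2g,2g+2Z]$.

Consider a bisection $s$, and let $S_B$ be its sum on a branch $B$. Distances
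between branches differ from $2h$ by at most $4g$, and distances within a
branch are at most $4g$. So $\Phi(s)$ differs from $-2h\sum_BS_B^2$ by at
most $4gn^2$. Since $2h>8gn^2$, an optimal bisection has $S_B=0$ for every
$B$.

The terms $w_u+w_v$ then cancel between any two branches. Replace the
distances within an edge branch by $g$ and $2g$. The branch then contributes
$0$ to $\Phi$ if its signs alternate along $u_1,u_2,u_3,u_4$, and $-8g$
otherwise. The rounding errors and all remaining terms amount to at most
$2Zn^2=2g$ in absolute value. So in an optimal bisection, the signs alternate
in every edge branch.

Such a bisection is described by signs $\sigma_i$ and $\tau_{ij}$. The branch
of vertex $i$ has the signs $\sigma_i,-\sigma_i$ at $t=-2i,-2i-1$. The branch
of edge $\{i,j\}$ has the signs $\tau_{ij},-\tau_{ij}$ at $t=2i,2i+1$, and
the signs $-\tau_{ij},\tau_{ij}$ at $t=2j,2j+1$. The terms of $\Phi$ within a
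branch do not depend on these choices. Two vertex branches, or two edge
branches, contribute zero, since $|t_u+t_v|$ is affine on them. For integers
$y$ and $z$, we have
\[
 |y-z-1|+|y-z+1|-2|y-z|=
 \begin{cases}2&\text{if }y=z,\\0&\text{otherwise.}\end{cases}
\]
Applying this to each pair of a vertex branch and an edge branch gives
\[
 \Phi(s)=\mathrm{const}
 +4\sum_{\{i,j\}\in E(\Gamma),\ i<j}\tau_{ij}(\sigma_i-\sigma_j),
\]
where the constant is easily computed. The maximum of $\Phi$ is thus this
constant plus eight times the size of a maximum cut of $\Gamma$. All lengths
are polynomially bounded, so we can subdivide into unit edges.
\end{proof}

\section{Final Remarks}

The reductions show why recording a bounded number of counts at each
separator, as proposed in~\cite[Section~4]{KLS12b}, cannot suffice unless
$\mathrm{P}=\mathrm{NP}$. Two vertices already transmit an entire
distribution function, and its values can encode all constraints of an
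NP-hard instance.

We have not shown that bounded bonds give polynomial time, nor that the
dependence on the total length can be removed from the exact algorithm. For
MIN-BISECTION we have only the hardness result, and a classification like
Theorem~\ref{thm:dich} remains open. Finally, that theorem allows points
along the edges. Confining them to the vertices leads to a finer question, in
which weighted outerplanar graphs are a natural first case.

\end{document}
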